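# Least energy budgets for output consensus of descriptor multiagent systems with jointly connected topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large an energy budget must be to guarantee output consensus of $N$ identical descriptor agents whose undirected topologies are jointly connected over intervals of length at most $T$. The observable part of each agent is regular, impulse-free and stabilizable, and $T$ is fixed and at least twice the dwell time. Let $\alpha$ be the largest real part of an observable dynamic mode. Firstly, the budget problem is transformed into a problem about the spread of information. Then, for $\alpha>0$, the least budget for unit initial disagreement, over all deterministic distributed protocols, is shown to be $e^{2\alpha TN}$ up to a factor polynomial in $N$, even if the links are confined to a ring. For the average consensus function it is found up to a constant factor. For $\alpha\le0$ every positive budget suffices. Furthermore, announcing the switching signal in advance halves the worst-case exponent on a ring, and multiplies it by a factor between $7/12$ and $\sqrt2-1/2$ for general topologies. Finally, the bounds are evaluated on an example.

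## I. Introduction

Consensus protocols bring the outputs of many agents to agreement by local interaction. When the agents have limited resources, the energy that this takes matters as much as convergence. Xi *et al.* [1] formulated limited-budget output consensus for descriptor agents and gave matrix inequalities under which an observer-based protocol respects a prescribed budget. Their conditions are sufficient ones, and for jointly connected topologies they require Lyapunov stable agents.

Results on jointly connected topologies [2] can be grouped by the agent dynamics that they admit. Marginally stable agents were treated in [3]. Wang *et al.* [4] and, for leader-following systems, Chen *et al.* [5] allowed exponentially unstable agents whose growth rate lies below a threshold set by the switching. These works concern convergence rather than its cost.

Results on minimum energy have mostly concerned fixed or unconstrained communication. Thunberg and Hu [6] solved the problem without topology constraints, and Zhang and Hu [7] optimized within a family of Riccati-based protocols on a given graph. Exponentially large energies are known for networks with few actuated nodes [8]. In the present problem every agent is actuated, and what the agents lack is information.

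Limits on information have been studied in distributed computing, for both known and unknown graph sequences. For a known sequence, exact agreement takes as long as it takes some node to reach all others; see [9]. This time is at most $N-1$ rounds for connected graphs [10]. Schwarz *et al.* [11] reduced it to $\lceil (N-1)/2\rceil$ for sequences of undirected paths and asked whether that bound holds for all undirected trees. For unknown sequences, Kuhn *et al.* [12] proved that simultaneous agreement needs $N-1$ rounds, using chains of executions in which later graphs are rewired to hide an earlier change. For an energy bound the existence of such a chain is not enough, since its length enters the bound. Estimates that lose a constant factor per round, like the contraction bounds in [13], would change the exponent.

Three problems thus arise from [1]: (i) What is the least budget with which any distributed protocol can handle jointly connected topologies? (ii) Can it be approached with relative output measurements? (iii) How much of it is due to ignorance of the switching signal?

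Under the assumptions of Section II, for $\alpha>0$ and fixed $T$, the logarithm of the least budget is shown to be $2\alpha TN+O(\ln N)$. Thus no protocol saves more than a polynomial factor over leaving the agents uncontrolled for $N-1$ intervals and acting afterwards. The main step is a doubling construction that gives chains of polynomial length lasting for $N-O(1)$ intervals. A protocol with finitely many resets gives the upper bound. It is also shown that every single switching signal, if announced, is exponentially cheaper, so the lower bound cannot come from one bad signal. The analysis of announced signals answers the question of [11] in the negative.

## II. Problem description

Agent $m\in V=\{1,\dots,N\}$, where $N\ge3$, is described by
$$E\dot x_m=Ax_m+Bu_m,\qquad y_m=Cx_m, \tag{1}$$
and the energy consumption is
$$J_{\rm e}=\sum_{m=1}^N\int_0^\infty |u_m|_M^2\,dt,\qquad |u|_M^2=u^TMu,\quad M=M^T>0 .$$
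As in [1], only the observable part $(E_o,A_o,B_o,C_o)$ of (1) is retained, and $(E_o,A_o)$ is assumed regular and impulse-free. Eliminating its static modes gives
$$\dot\xi_m=F\xi_m+Gu_m,\qquad y_m=H\xi_m+Du_m, \tag{2}$$
with $(F,H)$ observable. We assume that $(F,G)$ is stabilizable. Let $\alpha$ be the largest real part of an eigenvalue of $F$.

Put $\bar\xi=N^{-1}\sum_m\xi_m(0)$ and $\delta_m=\xi_m(0)-\bar\xi$. The initial disagreement is $\|\delta\|^2=\sum_m|\delta_m|^2$. Any positive definite weight can be absorbed into the coordinates. In particular, if $H$ has full column rank, one may take $H^TH=I$ and measure the disagreement of the unforced initial outputs, as in [1].

A switching signal $\kappa$ assigns an undirected graph $\kappa(t)$ on $V$ to each $t\ge0$. It belongs to the class $\mathcal S$ if there are instants $0=t_0<t_1<\cdots$ with $t_k-t_{k-1}\le T$ such that:

- each $[t_{k-1},t_k)$ splits into subintervals of length at least $T_{\rm d}>0$ on which $\kappa$ is constant;
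- the union of the graphs over each $[t_{k-1},t_k)$ is connected.

Consecutive subintervals may carry the same graph. We assume $T\ge2T_{\rm d}$, since otherwise every topology is connected. The subclass $\mathcal R\subset\mathcal S$ consists of the signals that use only edges of the ring $1,2,\dots,N,1$.

An *execution* is a pair $\sigma=(\xi(0),\kappa)$. A *protocol* for a class $\mathcal K$ of signals assigns inputs $u_1,\dots,u_N$ to each execution with $\kappa\in\mathcal K$.

**Definition 1.** For $\tau\ge0$ and $X\subseteq V$, write $\sigma\sim_{\tau,X}\sigma'$ if there is a nondecreasing family of sets $X(t)\subseteq X$, $0\le t\le\tau$, such that:

- the initial states of $\sigma$ and $\sigma'$ agree outside $X(0)$;
- for $t<\tau$, neither $\kappa(t)$ nor $\kappa'(t)$ has an edge leaving $X(t)$, and the two graphs coincide outside $X(t)$.

A protocol is *distributed* if $\sigma\sim_{\tau,X}\sigma'$ implies $u_m=u_m'$ almost everywhere on $[0,\tau)$ for all $m\notin X$.

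This only says that information travels along edges. It admits nonlinear and time-varying protocols, agent labels, absolute state measurements and instantaneous relaying. It includes the protocol of [1] whenever that closed loop is regular and impulse-free.

**Definition 2.** A budget $J_{\rm e}^*$ is *sufficient* for $\mathcal K$ if some distributed protocol gives $y_m-y_j\to0$ for all $m,j$, and $J_{\rm e}\le J_{\rm e}^*$, whenever $\kappa\in\mathcal K$ and $\|\delta\|\le1$. The infimum of the sufficient budgets is the *least budget* $J_{\min}(\mathcal K)$. If in addition $y_m(t)-He^{Ft}\bar\xi\to0$ is required, the infimum is denoted by $J_{\rm av}(\mathcal K)$.

The average consensus function $He^{Ft}\bar\xi$ is the one produced by the protocol of [1]. Clearly $J_{\min}\le J_{\rm av}$, and both are nondecreasing in $\mathcal K$.

## III. Problem transformation

This section converts chains of executions into lower bounds on the budget, and the spread of initial data into upper bounds.

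For $\alpha>0$, choose $W$ of full row rank whose kernel is the spectral subspace of $F$ for the closed left half-plane. Then $WF=F_+W$ with $-F_+$ Hurwitz. With $G_+=WG$, the pair $(F_+,G_+)$ is controllable, so $W$ can be normalized to give
$$\int_0^\infty e^{-F_+t}G_+M^{-1}G_+^Te^{-F_+^Tt}dt=I,\qquad F_++F_+^T=G_+M^{-1}G_+^T. \tag{3}$$
For $\alpha\le0$ put $W=0$. Define
$$\Gamma(t)=\|We^{Ft}\|^2 .$$
By (3), $\Gamma$ is nondecreasing. For $\alpha>0$, the Jordan form gives
$$\Gamma(t)\asymp(1+t)^{2\nu-2}e^{2\alpha t},\qquad t\ge0, \tag{4}$$
where $\nu$ is the size of the largest Jordan block of an eigenvalue with real part $\alpha$, and $\asymp$ denotes equality up to constant factors.

Call $\sigma$ and $\sigma'$ *$(\tau,d)$-adjacent* if $\sigma\sim_{\tau,X}\sigma'$ for some $X$ that omits at least $d\ge1$ agents. Write $(p\mathbf 1,\kappa)$ for the execution in which all agents start at $p$.

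**Theorem 1.** Let $\alpha>0$ and $\kappa\in\mathcal K$. Suppose that, for all $p,p'$, the executions $(p\mathbf 1,\kappa)$ and $(p'\mathbf 1,\kappa)$ are joined by a chain of at most $L$ $(\tau,d)$-adjacent pairs, with all signals in $\mathcal K$ and all initial states in $\{p,p'\}$. Then
$$J_{\min}(\mathcal K)\ge\frac{d\,\Gamma(\tau)}{NL^2}.$$

*Proof:* Take a protocol with sufficient budget $J_{\rm e}^*$ and an execution $\sigma$ with $\|\delta\|\le1$. Since $u_m\in L^2$, the function
$$\eta_m(t)=e^{-F_+t}W\xi_m(t)=W\xi_m(0)+\int_0^te^{-F_+s}G_+u_m(s)\,ds$$
has a limit. Choose $\Lambda$ with $F+\Lambda H$ Hurwitz. The difference $\zeta=\xi_m-\xi_j$ satisfies
$$\dot\zeta=(F+\Lambda H)\zeta+(G+\Lambda D)(u_m-u_j)-\Lambda(y_m-y_j),$$
so $\zeta\to0$. Hence all $\eta_m$ have the same limit $c(\sigma)$. If the consensus function is $He^{Ft}\bar\xi$, the same argument applied to $\xi_m-e^{Ft}\bar\xi$ gives $c(\sigma)=W\bar\xi$.

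By (3) and the Cauchy–Schwarz inequality, for every $t\ge0$,
$$\big|e^{F_+t}(c(\sigma)-\eta_m(t))\big|^2\le\int_t^\infty|u_m|_M^2\,ds. \tag{5}$$
If two such executions $\sigma,\sigma'$ are $(\tau,d)$-adjacent, then $\eta_m(\tau)=\eta_m'(\tau)$ for $d$ agents. Summing (5) over these agents and using the triangle inequality gives
$$\sqrt d\,\big|e^{F_+\tau}(c(\sigma)-c(\sigma'))\big|\le2\sqrt{J_{\rm e}^*}. \tag{6}$$

Let $v$ be a unit vector, $p_i=2iv/\sqrt N$ and $\sigma_i=(p_i\mathbf 1,\kappa)$. Initial states in $\{p_i,p_{i+1}\}$ have disagreement at most $(N/4)|p_{i+1}-p_i|^2=1$. Applying (6) along $R$ consecutive chains yields
$$\sqrt d\,\big|e^{F_+\tau}(c(\sigma_R)-c(\sigma_0))\big|\le2RL\sqrt{J_{\rm e}^*}.$$
By (5) with $t=0$, we have $|c(\sigma_i)-Wp_i|\le\sqrt{J_{\rm e}^*}$. Dividing by $R$ and letting $R\to\infty$ gives $\sqrt{d/N}\,|We^{F\tau}v|\le L\sqrt{J_{\rm e}^*}$. Maximizing over $v$ completes the proof. ∎

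The upper bounds use the following standard consequence of low-gain design.

**Lemma 1.** For every $\varepsilon>0$ there is $K$ with $F+GK$ Hurwitz such that $\dot z=(F+GK)z$ and $u=Kz$ imply $\int_0^\infty|u|_M^2dt\le|Wz(0)|^2+\varepsilon|z(0)|^2$.

*Proof:* Put $K_0=-M^{-1}G^TW^TW$ and $F_0=F+GK_0$. Then $F_0=F$ on $\ker W$, and $WF_0=-F_+^TW$ when $\alpha>0$. So $F_0$ has no eigenvalue in the open right half-plane. For a stabilizable pair with this property, the stabilizing solution $P_\mu$ of
$$F_0^TP+PF_0-PGM^{-1}G^TP+\mu I=0$$
tends to zero as $\mu\downarrow0$ [14]. The gain $K=K_0-M^{-1}G^TP_\mu$ is stabilizing and gives $\int_0^\infty|u-K_0z|_M^2dt\le z(0)^TP_\mu z(0)$. By (3),
$$\tfrac{d}{dt}|Wz|^2=|u-K_0z|_M^2-|u|_M^2 .$$
Integrating and taking $\mu$ small proves the claim. ∎

For $\kappa\in\mathcal S$, fix a spanning tree $\mathcal T_k$ of the union graph over $[t_{k-1},t_k)$. Say that $j$ *reaches* $m$ in $k$ steps if there are $j=v_0,v_1,\dots,v_k=m$ such that $v_{i-1}$ and $v_i$ are equal or adjacent in $\mathcal T_i$. Every nonempty proper subset of $V$ has an outside neighbor in each tree. Using this forward and backward in time gives the familiar fact [10] that, for $k\le N-1$,
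$$\text{in $k$ steps each agent reaches, and is reached by, at least $k+1$ agents.} \tag{7}$$

The agents collect information as follows. They have labels and a common clock, and they know the model, $N$, $T$ and $T_{\rm d}$. Agent $m$ runs $\dot\phi_m=F\phi_m+Gu_m$ with $\phi_m(0)=0$, and sends $H\phi_m+Du_m$ to its current neighbors. Removing these forced responses from the relative output $y_m-y_j$ leaves $He^{Ft}(\xi_m(0)-\xi_j(0))$. By observability, this function on any interval determines $\xi_m(0)-\xi_j(0)$.

At each positive multiple of $T_{\rm d}/3$, any two agents that were linked throughout the preceding closed interval of length $T_{\rm d}/3$ compute their difference and exchange their tables of known differences. Every subinterval of the signal contains such an exchange on each of its edges. Differences add along walks and $t_k\le kT$. Hence, at time $kT$, agent $m$ knows $\xi_m(0)-\xi_j(0)$ for every $j$ that reaches it in $k$ steps.

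Given instants $\tau_1<\dots<\tau_q$, let $w_m^i$ be computed from the table of agent $m$ at time $\tau_i$, and let $w_m^0=0$. Starting from $z_m=0$, apply
$$\dot z_m=(F+GK)z_m,\quad u_m=Kz_m,\quad z_m(\tau_i^+)=z_m(\tau_i^-)+e^{F\tau_i}(w_m^i-w_m^{i-1}). \tag{8}$$
This protocol is distributed, and its only measurements are relative outputs of neighbors.

**Lemma 2.** For every $\varepsilon>0$ there is $K$ with the following property. If $w_m^q=\xi_m(0)-\xi^\circ$ for a common vector $\xi^\circ$, then (8) achieves output consensus on $He^{Ft}\xi^\circ$, and
$$\sqrt{J_{\rm e}}\le\sum_{i=1}^q\sqrt{\Gamma(\tau_i)+\varepsilon}\;\|w^i-w^{i-1}\| .$$

*Proof:* After the $i$th reset, $\xi_m-z_m=e^{Ft}(\xi_m(0)-w_m^i)$. After the last one, therefore, $y_m-He^{Ft}\xi^\circ=(H+DK)z_m\to0$. The input is the sum of the responses to the individual resets. Apply Lemma 1 to each response, with tolerance $\varepsilon/\max_i\|e^{F\tau_i}\|^2$, and use the triangle inequality in $L^2$. ∎

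## IV. Unknown switching signal cases

This section bounds the least budget of a protocol that must serve every signal in $\mathcal R$ or $\mathcal S$.

Let $n=2\lfloor N/2\rfloor$, assume $n\ge4$, and divide the ring into consecutive *sites* $0,\dots,n-1$, indexed modulo $n$. Each site is one agent, except that for odd $N$ site $n-1$ consists of two permanently linked agents. Let $f_i$ be the edge between sites $i$ and $i+1$, and let
$$\mathcal M_k=\{f_i: i\equiv k \pmod 2\}.$$

Window $k$ is $[(k-1)T,kT)$. An *alternating signal* uses $\mathcal M_{k-1}$ in the first half of window $k$ and $\mathcal M_k$ in the second half, except that in each window one edge $f_i$ may be *blocked*, that is, removed. All alternating signals belong to $\mathcal R$. Let $\kappa_0$ be the one without blocked edges. *Stage* $k$ is the time interval $[(k-\frac12)T,(k+\frac12)T)$, in which $\mathcal M_k$ is used.

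An arc $[a,b]$ of sites is *$k$-aligned* if $a\equiv k$ and $b\equiv k+1\pmod 2$. Two executions with alternating signals form a *$(k,\ell)$-pair* if:

- neither blocks an edge after window $k$;
- $\sigma\sim_{kT,X}\sigma'$ for a $k$-aligned arc $X$ of $\ell$ sites.

Without blocking, a difference spreads by two sites per window. Blocking an edge at one end of the arc slows this to one site per window. The block is itself a new difference, but it starts from an empty arc. The next lemma balances the two effects.

**Lemma 3.** Let $(\sigma,\sigma')$ be a $(k,\ell)$-pair, and let $r$ be even with $0<r\le\ell$ and $\ell+r<n$. Then there are $\hat\sigma,\hat\sigma'$, with the initial states of $\sigma,\sigma'$ respectively, such that $(\sigma,\hat\sigma)$, $(\hat\sigma,\hat\sigma')$ and $(\hat\sigma',\sigma')$ are all $(k+r,\ell+r)$-pairs.

*Proof:* Let $X=[a,b]$. Obtain $\hat\sigma$ and $\hat\sigma'$ from $\sigma$ and $\sigma'$ by blocking $f_{a-1}$ in windows $k+1,\dots,k+r$. No other edge is blocked in these windows, so the new signals are alternating.

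For $(\hat\sigma,\hat\sigma')$, keep the given family $X(t)$ for $t<kT$. For $kT\le t\le(k+r)T$, set
$$X(t)=[a,b+i]\quad\text{in stage }k+i,\qquad 0\le i\le r. \tag{9}$$
The edges leaving this arc are $f_{a-1}$, which is blocked, and $f_{b+i}$, which is not in $\mathcal M_{k+i}$. The two signals coincide from time $kT$ on. Hence $\hat\sigma\sim_{(k+r)T,[a,b+r]}\hat\sigma'$.

For $(\sigma,\hat\sigma)$, take $X(t)$ empty until the end of stage $k$. The two executions are identical until then, because $f_{a-1}\notin\mathcal M_k$. Afterwards set
$$X(t)=[a-i,a+i-1]\quad\text{in stage }k+i,\qquad 1\le i\le r.$$
The edges $f_{a-i-1}$ and $f_{a+i-1}$ leaving this arc are not in $\mathcal M_{k+i}$. The graphs can differ only in $f_{a-1}$, both of whose ends lie in the arc. Since $r\le\ell$, all these arcs lie in $[a-r,b]$. Hence $\sigma\sim_{(k+r)T,[a-r,b]}\hat\sigma$. The same argument applies to $(\hat\sigma',\sigma')$.

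Since $r$ is even, both $[a,b+r]$ and $[a-r,b]$ are $(k+r)$-aligned arcs of $\ell+r$ sites. ∎

**Theorem 2.** Let $\alpha>0$ and $\beta=\log_272<6.17$. For every even $d\ge2$ with $2d<N$,
$$J_{\min}(\mathcal R)\ge\frac1{21}\Big(\frac dN\Big)^{\beta}\,\Gamma\big((N-2d-1)T\big), \tag{10}$$
$$J_{\rm av}(\mathcal R)\ge\frac14\Big(\frac dN\Big)^{2}\,\Gamma\big((N-2d-1)T\big). \tag{11}$$

*Proof:* Note that $2d\le n$. Cover the sites by $\lceil n/d\rceil$ arcs that are $0$-aligned and have $d$ sites each. Changing the initial states from $p$ to $p'$ one arc at a time joins $(p\mathbf 1,\kappa_0)$ to $(p'\mathbf 1,\kappa_0)$ by a chain of $\lceil n/d\rceil$ $(0,d)$-pairs.

Given a chain of $(k,\ell)$-pairs with $\ell<n-d$, apply Lemma 3 to every pair with $r=\min\{\ell,n-d-\ell\}$. This triples the length of the chain, keeps its endpoints, and preserves $\ell-k=d$. After $g=\lceil\log_2(n/d-1)\rceil$ such refinements, all pairs are $(n-2d,n-d)$-pairs. They are therefore $((n-2d)T,d)$-adjacent, and their number is
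$$L=\lceil n/d\rceil\,3^g\le\frac{3n}{2d}\cdot3\Big(\frac nd\Big)^{\log_23}\le\frac92\Big(\frac Nd\Big)^{\log_26}. \tag{12}$$
Theorem 1 gives (10), since $n\ge N-1$, $(9/2)^2<21$ and $1+2\log_26=\beta$.

For (11), let $v$ be a unit vector and block $f_{-1}$ in every window. Compare the zero initial state with the one that equals $v/\sqrt d$ on sites $0,\dots,d-1$ and is zero elsewhere. Both have $\|\delta\|\le1$. The family (9), with $k=a=0$, $b=d-1$ and $0\le i\le n-2d$, shows that the two executions are $((n-2d)T,d)$-adjacent. Their averages differ by $\sqrt d\,v/N$. Now use $c(\sigma)=W\bar\xi$ in (6) and maximize over $v$. ∎

**Theorem 3.** One has $J_{\rm av}(\mathcal S)\le\Gamma((N-1)T)$. Moreover, for every integer $d\ge1$,
$$J_{\rm av}(\mathcal S)\le\frac{4d^2}{N^2}\Bigg[\sum_{j=0}^{\lfloor N/(2d)\rfloor}(2j+1)\sqrt{\Gamma\big((N-1-jd)T\big)}\Bigg]^2. \tag{13}$$

*Proof:* By (7), agent $m$ knows $\delta_m$ at time $(N-1)T$. Lemma 2 with a single reset gives the first bound.

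For (13), put $h=\lfloor N/(2d)\rfloor$ and reset at the instants $(N-1-jd)T$ for $j=h,h-1,\dots,0$. Let $Y_m^j$ be the set of agents in the table of agent $m$ at the instant with index $j$, including $m$ itself. Use the estimate
$$w_m^{(j)}=\frac1{|Y_m^j|}\sum_{i\in Y_m^j}\big(\xi_m(0)-\xi_i(0)\big)=\delta_m+\frac1{|Y_m^j|}\sum_{i\notin Y_m^j}\delta_i .$$
By (7), the 0–1 matrix marking the pairs $(m,i)$ with $i\notin Y_m^j$ has all row and column sums at most $jd$. Its norm is therefore at most $jd$. Also $|Y_m^j|\ge N-jd\ge N/2$. For $\|\delta\|\le1$ it follows that
$$\|w^{(j)}-\delta\|\le2jd/N .$$
This also holds for the starting value $w^{(h+1)}=0$, because $2(h+1)d>N$. Thus $w^{(0)}=\delta$ and $\|w^{(j)}-w^{(j+1)}\|\le2(2j+1)d/N$. Apply Lemma 2 and let $\varepsilon\downarrow0$. ∎

Combining the two theorems gives the main result.

**Theorem 4.** Let $\mathcal K$ be $\mathcal R$ or $\mathcal S$. If $\alpha\le0$, then $J_{\min}(\mathcal K)=J_{\rm av}(\mathcal K)=0$. If $\alpha>0$ and $T\le\bar T$, there are $c_1,c_2,s_0>0$, depending only on $F,G,M,\bar T$, such that for $s=NT\ge s_0$,
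$$c_1s^{-\beta}\,\Gamma(s)\le J_{\min}(\mathcal K)\le c_2s^{-2}\,\Gamma(s),$$
$$c_1s^{-2}\,\Gamma(s)\le J_{\rm av}(\mathcal K)\le c_2s^{-2}\,\Gamma(s).$$
In particular, for $\alpha>0$ and fixed $T$,
$$\ln J_{\min}(\mathcal K)=2\alpha TN+O(\ln N).$$

*Proof:* If $\alpha\le0$, then $\Gamma=0$ and Theorem 3 applies. Otherwise take $d=2\lceil1/T\rceil$. Then $2\le dT\le2+2\bar T$, so $d/N\asymp1/s$, and $2d<N$ once $s>4+4\bar T$. By (4), $\Gamma((N-2d-1)T)\asymp\Gamma(s)$, so (10) and (11) give the lower bounds. Again by (4), $\Gamma((N-1-jd)T)$ is at most a constant times $e^{-4\alpha j}\Gamma(s)$. The sum in (13) is therefore at most a constant times $\sqrt{\Gamma(s)}$. ∎

For fixed $T$, a budget independent of the number of agents thus exists exactly when $\alpha\le0$. Jordan blocks on the imaginary axis, which Lyapunov stability excludes, are no obstacle for protocol (8). For $\alpha>0$ and $T\le\bar T$, the least budget stays bounded exactly when $NT$ does.

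*Remark 1.* The chain also gives a bound in the synchronous model of [10], [12], because one round on the union graph of a window can be simulated within that window. Consider a deterministic algorithm with inputs in $\{0,1\}$ that returns the common input when all inputs agree. If it runs for $N-2d-1$ rounds, with $d$ as in Theorem 2, then by (12) two outputs differ by at least $\frac29(d/N)^{\log_26}$ in some execution. This holds on a ring with at most one missing edge per round.

## V. Known switching signal cases

Suppose now that the signal is announced before the protocol is designed. The worst-case least budget is then
$$J_{\rm pre}(\mathcal K)=\sup_{\kappa\in\mathcal K}J_{\min}(\{\kappa\}).$$
The following lemma bounds the time until some agent has reached all others. Its first part uses a counting argument known from the exploration of dynamic rings [15]. Its second part counts the agents that have reached a centroid, much as [16] counts those that have reached the root of a directed tree.

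**Lemma 4.** For $\kappa\in\mathcal R$, some agent reaches all agents in $\lfloor N/2\rfloor$ steps. For $\kappa\in\mathcal S$, some agent does so in at most $(\sqrt2-\frac12)N$ steps.

*Proof:* On the ring, let $r=\lfloor(N-1)/2\rfloor$. From each agent start one clockwise and one counterclockwise walk, each crossing one edge per step. Each tree $\mathcal T_k$ omits one ring edge, which obstructs one walk in each direction. As $2r<N$, both walks of some agent are unobstructed for $r$ steps. This agent reaches $2r+1$ agents, and for even $N$ it reaches the remaining one in the next step.

In general, let $S_j(i)$ be the set reached from $j$ in $i$ steps. Let $k$ be the first index at which some $|S_j(k)|\ge N/2$. For $1\le i\le k$, choose a centroid $v$ of $\mathcal T_i$, so that every component of $\mathcal T_i-v$ has at most $N/2$ vertices.

Suppose that a set $S\ni v$ has only one outside neighbor $w$ in $\mathcal T_i$. Then $S$ contains the component of $\mathcal T_i-w$ through $v$. The complement of that component lies in a single component of $\mathcal T_i-v$, so $|S|\ge N/2$. Consequently every $S_j(i-1)$ that contains $v$ gains at least two agents in step $i$. By (7), at least $i$ of the $N$ sets contain $v$, and the others gain at least one agent. Thus
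$$\sum_j|S_j(k)|\ge Nk+k^2/2 .$$
The largest set therefore has at least $\max\{N/2,\;k+k^2/(2N)\}$ elements. It gains an agent in each further step until it is full, so the total number of steps is at most
$$\min\Big\{k+\frac N2,\;N-\frac{k^2}{2N}\Big\}\le\Big(\sqrt2-\frac12\Big)N .$$
The last inequality follows by comparing $k$ with $(\sqrt2-1)N$. ∎

**Theorem 5.** For $\alpha>0$ and $N\ge12$,
$$\frac8{N^3}\,\Gamma\big((\lfloor N/2\rfloor-2)T\big)\le J_{\rm pre}(\mathcal R)\le N\,\Gamma\big(\lfloor N/2\rfloor T\big), \tag{14}$$
$$\frac1{9N}\,\Gamma\big((7\lfloor N/12\rfloor-1)T\big)\le J_{\rm pre}(\mathcal S)\le N\,\Gamma\big((\sqrt2-\tfrac12)NT\big). \tag{15}$$

*Proof:* Let $j$ reach all agents in $r$ steps, as in Lemma 4. Both $j$ and $r$ are determined by the announced signal. Use (8) with one reset at time $rT$ and $w_m=\xi_m(0)-\xi_j(0)$. Since $\sum_m\delta_m=0$, we have $|\delta_j|^2\le(1-1/N)\|\delta\|^2$. Hence $\|w\|^2=\|\delta\|^2+N|\delta_j|^2\le N$, and Lemma 2 gives both upper bounds.

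For the lower bound in (14), use $\kappa_0$ and change the initial states on the arcs $[a,a+1]$, $a$ even, one at a time. The family $X(t)=[a-i,a+1+i]$ in stage $i$ shows that each change gives a $((n/2-2)T,2)$-adjacent pair. Apply Theorem 1 with $L=n/2$.

For the lower bound in (15), put $q=\lfloor N/12\rfloor$. Give each agent a *type*, which is a nonempty subset of $\{1,2,3\}$, written without braces. Initially $2q$ agents have type $1$, $5q$ have type $2$, $5q$ have type $3$, and the remaining $N-12q$ have type $12$. At the midpoint of each window, distinct agents change type, one for each move in the following table.

| Phase | Number of windows | Moves in each window |
|---|---|---|
| 1 | $q$ | $2\to12,\quad 1\to12,\quad 1\to13,\quad 3\to13$ |
| 2 | $2q$ | $2\to12,\quad 2\to23,\quad 3\to23,\quad 3\to13$ |
| 3 | $4q-1$ | $12\to123,\quad 13\to123,\quad 23\to123$ |

Phase 1 exhausts type $1$ and leaves $4q$ agents of each of the types $2$ and $3$. Phase 2 exhausts these and leaves at least $4q$ agents of each of the types $12$, $13$ and $23$. All three of these types survive Phase 3.

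During these $7q-1$ windows, let $\kappa(t)$ join two agents exactly when they have the same current type. Afterwards use the complete graph. In each window, every type in use is either only a source or only a target of moves. So every agent lies in the first-half clique of a source or the second-half clique of a target. Each move supplies an agent common to two such cliques, and the moves form a connected graph on the types in use. Hence the union over the window is connected, and $\kappa\in\mathcal S$.

For $i=1,2,3$, let $X_i(t)$ be the set of agents whose type contains $i$. It is nondecreasing, no edge leaves it before $\tau=(7q-1)T$, and $X_i(\tau)\ne V$. The three sets $X_i(0)$ cover $V$. Changing the initial states on them in turn gives a chain of three $(\tau,1)$-adjacent pairs. Theorem 1 completes the proof. ∎

For fixed $T$, Theorems 4 and 5 give
$$\ln J_{\min}(\mathcal R)=2\ln J_{\rm pre}(\mathcal R)+O(\ln N).$$
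On a ring, ignorance of the signal therefore squares the least budget, up to a polynomial factor.

*Remark 2.* In the last construction, an agent in $X_i(0)$ reaches only agents in $X_i(\tau)$. Spanning trees of the union graphs thus form a sequence of $7\lfloor N/12\rfloor-1$ undirected trees in which no agent reaches all others. The bound $\lceil(N-1)/2\rceil$ for paths in [11] therefore fails for trees, already at $N=12$.

## VI. Numerical example

Consider (1) with
$$E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A=\begin{bmatrix}0&1\\0.5&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0.5&1\end{bmatrix},\quad M=1 .$$
Eliminating the static mode gives $F=0.5$ and $G=H=D=W=1$, so $\Gamma(t)=e^t$. For $N=1000$ agents on a ring with $T=0.1$ and $T_{\rm d}=0.05$, direct evaluation gives the following bounds.

| Quantity | Lower bound | Upper bound |
|---|---|---|
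| $\ln J_{\min}(\mathcal R)$ | $69.2$, by (10) with $d=30$ | $96.8$, by (13) with $d=10$ |
| $\ln J_{\rm av}(\mathcal R)$ | $87.3$, by (11) with $d=10$ | $96.8$, by (13) with $d=10$ |
| $\ln J_{\rm pre}(\mathcal R)$ | $31.1$, by (14) | $57.0$, by (14) |

Announcing the signal reduces the least budget in this example by a factor of more than $10^5$.

## VII. Conclusions

For descriptor agents with a regular, impulse-free and stabilizable observable part, the least budget for output consensus under undirected jointly connected topologies was determined up to a polynomial factor. It is zero when $\alpha\le0$. When $\alpha>0$ and $T\ge2T_{\rm d}$ is fixed, its logarithm is $2\alpha TN+O(\ln N)$, and for the average consensus function the reset protocol (8) is optimal up to a constant factor. The lower bounds apply to all deterministic distributed protocols. The upper bounds use labels, a common clock and exact measurements and messages, and are not claimed for the fixed-gain protocol of [1].

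Two gaps remain. One is the polynomial factor in $J_{\min}/\Gamma(NT)$, which lies between the orders $(NT)^{-\beta}$ and $(NT)^{-2}$. The other is the constant between $7/12$ and $\sqrt2-1/2$ for announced signals on general topologies.

## References

[1] J. Xi, C. Wang, X. Yang, and B. Yang, "Limited-budget output consensus for descriptor multiagent systems with energy constraints," arXiv:1909.08345, 2019.

[2] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[3] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

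[5] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[6] J. Thunberg and X. Hu, "Optimal output consensus for linear systems: A topology free approach," arXiv:1510.04335, 2015.

[7] H. Zhang and X. Hu, "Consensus control for linear systems with optimal energy cost," arXiv:1612.00316, 2016.

[8] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," arXiv:1308.1201, 2013.

[9] P. Fraigniaud, M. H. Nguyen, and A. Paz, "A simple lower bound for set agreement in dynamic networks," arXiv:2501.07036, 2025.

[10] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. ACM STOC*, 2010.

[11] M. Schwarz, M. Zeiner, and U. Schmid, "Linear-time data dissemination in dynamic networks," arXiv:1701.06800, 2017.

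[12] F. Kuhn, Y. Moses, and R. Oshman, "Coordinated consensus in dynamic networks," in *Proc. ACM PODC*, 2011.

[13] M. Függer, T. Nowak, and M. Schwarz, "Tight bounds for asymptotic and approximate consensus," *J. ACM*, vol. 68, 2021.

[14] Z. Lin, *Low Gain Feedback*. London: Springer, 1999.

[15] D. Ilcinkas and A. M. Wade, "Exploration of the T-interval-connected dynamic graphs: The case of the ring," *Theory Comput. Syst.*, vol. 62, 2018.

[16] A. El-Hayek, M. Henzinger, and S. Schmid, "Asymptotically tight bounds on the time complexity of broadcast and its variants in dynamic networks," arXiv:2211.10151, 2022.
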